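# Time Reversal Preserves the Memory Exponent of Almost Every Hidden Markov Source

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecaster that keeps one of $L$ states pays an excess log loss on the future of a hidden Markov source. Gao found a source for which this loss has order $L^{-5}$ in one time direction and $L^{-9}$ in the other. We show that such asymmetry is exceptional. For any finite numbers of hidden states and symbols, each at least two, almost every source has loss $L^{-\beta+o(1)}$ with the same $\beta$ in both directions. We determine $\beta$ from word probabilities and singular values, and a deterministic automaton attains it. The result holds for every source whose symbol matrices are positive, invertible and Zariski dense and have exponentially separated products. Posterior sets may overlap in both directions. For positive invertible matrices, the two exponents agree with no further hypothesis when there are two hidden states, and under exponential separation alone when there are three. The lower bound uses an information inequality for random matrix products, which we prove by observing the posterior through Gaussian noise.

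Index terms: Predictive compression, hidden Markov models, quantization, random matrix products, time reversal.

## 1 Introduction

Consider a stationary source with $n$ hidden states and a finite alphabet. Its symbol matrix $T^a$ lists the probabilities of emitting $a$ while making each hidden transition. We call the source positive if all these entries are positive. A forecaster compresses the past to a summary with at most $L$ values and then predicts the whole future. Following Gao [9], write $d_L^\rightarrow$ for the infimum of the excess log loss $I(\text{past};\text{future}\mid\text{summary})$, and $d_L^\leftarrow$ for the same quantity in reversed time. The *memory exponent* in a direction is $\lim(-\log d_L)/\log L$, when the limit exists. It is infinite for an i.i.d. source.

Gao constructed a source with exponents $5$ and $9$. Is such a difference a common feature of irreversible processes? Our first result shows that it is not.

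**Theorem 1.1.** *Fix $n\ge2$ and a finite alphabet with at least two symbols. For Lebesgue-almost every source there is a $\beta\in(0,\infty)$ such that*

$$d_L^\rightarrow=L^{-\beta+o(1)},\qquad d_L^\leftarrow=L^{-\beta+o(1)}.$$

*The same holds for almost every source specified by a hidden transition matrix and an emission law at each state. In both cases $\beta$ is given by (2) below.*

Put $r=n-1$. For a word $w$, let $p_w$ be its probability and $T_w$ its chronological matrix product, with singular values $\sigma_1\ge\dots\ge\sigma_n$. Observing $w$ confines the posterior to a region with axes $\alpha_l(w)=\sigma_{l+1}/\sigma_1$, $1\le l\le r$. For $0<q<1$, call a sequence

$$1-q=b_0\ge t_1\ge b_1\ge t_2\ge\dots\ge t_r\ge b_r\ge0$$

*admissible* if, with $0^0=1$,

$$\limsup_{m\to\infty}\frac1m\log\sum_{|w|=m}\Big(p_w^q\prod_{l\le j}\alpha_l(w)^{t_l-b_j}\Big)^{1/(1-b_j)}\le0\qquad(1\le j\le r).\tag{1}$$

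The constant sequence is admissible. Let $\tau(q)$ be the infimum of $t_1+\dots+t_r$ over admissible sequences, and set

$$q_*=\inf\{q:\tau(q)<2q\},\qquad \beta=1/q_*-1.\tag{2}$$

Time reversal preserves this number. Two conditions make it the true exponent.

(H1) The symbol matrices are invertible and generate a Zariski dense subgroup of $\mathrm{PGL}_n$.

(H2) For some $c>0$ and all large $m$, distinct words of length $m$ satisfy $\|T_u/p_u-T_v/p_v\|\ge c^m$.

**Theorem 1.2.** *Every positive source satisfies $\liminf(-\log d_L)/\log L\ge\beta$ in both directions. If (H1) and (H2) hold, then $\beta$ is finite and both memory exponents exist and equal $\beta$. In that case each direction admits a deterministic automaton with at most $L$ states, updated once per symbol, whose long-run loss is $L^{-\beta+o(1)}$.*

Why does the formula contain $r$ inequalities? As we read further into the past, the axes fall below the required precision one at a time. While $j$ axes remain, new symbols can distinguish forecasts in only $j$ directions. The hardest pasts can therefore have different statistics in $r$ successive phases.

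Call a source *separated* in a direction if different most recent symbols give disjoint sets of posteriors. For positive invertible matrices, separation in either direction implies (H2). Gao asked whether invertible separated sources with three or more hidden states can have different exponents. Theorem 1.2 rules this out under (H1), which fails only inside a proper algebraic set. The next theorem rules it out completely for three states.

**Theorem 1.3.** *Let a positive source have invertible symbol matrices. If $n=2$, or if $n=3$ and (H2) holds, then both memory exponents exist and are equal.*

All three theorems concern exponents and allow a factor $L^{o(1)}$.

**Relation to earlier work.** Gao [9, Theorem 1.2] proved equality of the exponents for positive invertible two-state sources that are separated in one direction. Marzen and Crutchfield [22] bounded predictive memory by covering the set of posteriors. The dimension of the posterior law is studied in [3, 15], and Feng and Meng [8] relate its quantization error to the memory of generators. Kesseböhmer, Niemann and Zhu [16] express the upper quantization dimension through the $L^q$ spectrum with $0<q<1$. Our function $\tau$ is that spectrum under (H1) and (H2). For typical self-affine measures, Falconer [7] found the spectrum for $1<q\le2$. Barral and Feng [4] treated part of the range $q<1$ and showed that Falconer's formula cannot extend to all of it. A formula with several phases appears in Kolossváry's work on diagonal systems [18].

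Our lower bound belongs to the line of work begun by Hochman [12] and continued in [2, 13, 14, 20, 24]. Li, Pan and Xu [20] treat projective systems with $n=3$. Li, Pan and Zhang [21] treat affine systems in every dimension. Their formulas for the full dimension involve the Furstenberg entropy, which overlaps may reduce. We must bound that entropy itself, because separation need not survive reversal. Theorem 4.1 does this and uses none of these dimension theorems. The plan of first recovering the contraction directions from the observed point is due to Hochman and Rapaport [13]. Rapaport [24] recovered one hyperplane in higher dimensions and identified the remaining directions as the obstacle. We recover those by an induction with one auxiliary coordinate.

Sections 2–3 prove the upper bound and Section 4 the lower bound. Section 5 deduces Theorems 1.1 and 1.3. Appendix A proves Theorem 4.1.

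## 2 Prediction loss and the posterior law

List words with the most recent symbol first. Put $g_a=(T^a)^{\mathsf T}$ and $g_w=g_{w_1}\cdots g_{w_m}=T_w^{\mathsf T}$. If $\pi$ is the stationary column vector, the posterior of a past is the limit of $g_w\pi/p_w$ along its initial words. Let $\mu$ be its law.

For a positive source and a nonempty word, every entry of $g_w$ is comparable to $p_w$. Together with Birkhoff's contraction theorem, this gives

$$\sigma_1(g_w)\asymp p_w,\qquad p_{uv}\asymp p_up_v,\qquad \alpha_1(w)\le Ce^{-c|w|}.\tag{3}$$

The posterior update by $w$ has Lipschitz constant $O(\alpha_1(w))$. Reversal replaces each $g_a$ by $g_a^{\mathsf T}$, up to a common conjugation. A word in the reversed source therefore has the same probability as its reversal in the original source, and comparable singular values. Thus reversal preserves (H1), (H2) and $\tau$.

Let $D_L$ be the least mean squared error in approximating $\mu$ by $L$ centres. By [9, Theorem 4.1], a forecast started from a hidden law with coordinates bounded away from zero loses at most a constant times its squared error. Hence $d_L\le CD_L$. The same theorem gives $d_L\ge cD_L$ if the vectors $T_w\mathbf 1$ span $\mathbb R^n$. Their span is invariant, so this holds whenever the symbol matrices act irreducibly, and in particular under (H1).

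Write $M_q(\delta)=\sum_Q\mu(Q)^q$, summed over grid cubes of side $\delta$. The first part of the next lemma is the adaptive partition argument used in [16].

**Lemma 2.1.** *Let the source be positive. If $\sum_k2^{-2qk}M_q(2^{-k})<\infty$, then $D_L=O(L^{1-1/q})$. For every $L$, some deterministic automaton with $O(L)$ states has long-run loss $O(D_L)$ from any initial state.*

*Proof.* Subdivide a dyadic cube while its mass times its squared side exceeds $\epsilon$. The convergent series bounds the number of subdivisions by $O(\epsilon^{-q})$. Each final cube contributes error $O(\epsilon)$, which proves the first claim.

Choose $m$ so that every update by $m$ symbols has Lipschitz constant at most $1/4$. The automaton stores an optimal centre and fewer than $m$ subsequent symbols. It forecasts from the updated centre. On the $m$th symbol it replaces that point by the nearest centre. The new error is at most half the error at the previous replacement, plus the distance from the true posterior to the centres. Minkowski's inequality bounds the long-run root mean square error by $O(\sqrt{D_L})$. □

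## 3 An upper bound from word matrices

**Proposition 3.1.** *Every positive source satisfies $M_q(\delta)\le\delta^{-\tau(q)-o(1)}$.*

*Proof.* Fix an admissible sequence. Let $\mu_w$, of mass $p_w$, be the part of $\mu$ coming from pasts that begin with $w$. Put $a_l(w)=\max(1,\alpha_l(w)/\delta)$.

The support of $\mu_w$ meets $O(\prod_la_l(w))$ cubes. Indeed, its multiples by factors in $[1,2]$ lie in an ellipsoid with axes $O(1),O(\alpha_1),\dots,O(\alpha_r)$, and the radial direction accounts for a factor $1/\delta$ in the covering number. Set

$$m_j(w)=\Big(\sum_Q\mu_w(Q)^{q/(1-b_j)}\Big)^{1-b_j}.$$

With $\alpha_{r+1}=0$, we show by induction on $j$ that

$$m_j(w)\le\delta^{-o(1)}p_w^q\prod_{l\le j}a_l(w)^{t_l-b_j}\qquad\text{whenever }\alpha_{j+1}(w)\le\delta,\tag{4}$$

uniformly in $w$. For $j=0$ we have $m_0(w)=p_w^q$.

Suppose first that $\alpha_j(w)\le\delta$. Hölder's inequality and the covering bound give

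$$m_j(w)\le C\,m_{j-1}(w)\prod_{l<j}a_l(w)^{b_{j-1}-b_j},$$

and (4) follows from the preceding case.

Otherwise, extend $w$ into the past until $\alpha_j$ first becomes at most $\delta$. Write the stopped words as $wva$, with $a$ a symbol. Then $|v|=O(\log(1/\delta))$ and $\alpha_j(wv)>\delta$. Since $a_l(wva)\le Ca_l(wv)$, the bound just proved gives

$$m_j(wva)\le\delta^{-o(1)}p_{wv}^q\prod_{l\le j}(\alpha_l(wv)/\delta)^{t_l-b_j}.$$

Each function $\alpha_1\cdots\alpha_i=\|\wedge^{i+1}g_w\|/\sigma_1^{i+1}$ is submultiplicative up to a constant, by (3). The exponents $t_l-b_j$ are nonnegative and nonincreasing. The last expression is therefore at most the right side of (4) times $p_v^q\prod_{l\le j}\alpha_l(v)^{t_l-b_j}$. Since $q/(1-b_j)\le1$, the quantity $m_j^{1/(1-b_j)}$ is subadditive over the stopped words. By (1), summing over $v$ costs $\delta^{-o(1)}$. This proves (4).

Take $j=r$ and the empty word. Hölder's inequality over $O(\delta^{-r})$ cubes gives $M_q(\delta)\le C\delta^{-rb_r}m_r(\varnothing)\le\delta^{-\sum t_l-o(1)}$. □

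Lemma 2.1 now gives $D_L=O(L^{1-1/q})$ whenever $\tau(q)<2q$. This proves the upper bounds in Theorem 1.2, including the bound for automata.

## 4 The matching lower bound

### 4.1 Information in a random product

Index rows and columns by $0,\dots,r$. If the leading principal minors of $M$ are nonzero, let $N(M)$ be the lower unitriangular matrix for which $N(M)^{-1}M$ is upper triangular. Fix a small $\eta=\eta(n)>0$. Call an invertible matrix $g$ *narrow* if $g=g^-g^0g^+$, where $g^-$ and $g^+$ are lower and upper unitriangular matrices within $\eta$ of $I$, and $g^0$ is diagonal with $|g^0_l/g^0_{l-1}|\le\eta$.

Let $\mathcal X$ consist of the lower unitriangular matrices within $2\eta$ of $I$, and let $\mathcal W=\mathcal X^{\mathsf T}$. For narrow $g$, the map

$$\xi\longmapsto g\cdot\xi=N(g\xi)=g^-g^0N(g^+\xi)(g^0)^{-1}$$

sends $\mathcal X$ into itself with Lipschitz constant at most $1/2$. Transposition gives a contracting action on $\mathcal W$. For a product $g$ of narrow matrices and $W\in\mathcal W$, we thus have

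$$Wg=U\Lambda W',\qquad N(Wg\xi)=U\Lambda N(W'\xi)\Lambda^{-1}.\tag{5}$$

Here $U$ is bounded and lower unitriangular, $\Lambda$ is diagonal, and $W'\in\mathcal W$. The numbers $|\Lambda_l|$ decrease with $l$ and are comparable to the singular values of $g$. Each factor contributes its diagonal $g^0$ to $\Lambda$ up to a bounded factor. So singular values multiply, up to a constant for each factor.

Let $\omega_1,\omega_2,\dots$ be independent narrow matrices with a finitely supported law $\theta$. Let $W_0$ be independent of them and have the stationary law on $\mathcal W$. Put $\xi_0=\lim\omega_1\cdots\omega_m\cdot I$, and let $y^j$ be the entries $(1,0),\dots,(j,0)$ of $N(W_0\xi_0)$. This is a $j$-dimensional projection of the limit point.

Write $\chi_l(\theta)$ for the exponential decay rate of $\sigma_{l+1}/\sigma_1$ along the product. Divide $\omega_1\cdots\omega_m$ by its top left entry, and let $H_{m,C}$ be the entropy of the grid cube of side $e^{-Cm}$ that contains it. Set

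$$h^*(\theta)=\sup_C\liminf_{m\to\infty}H_{m,C}/m.$$

Transposing the matrices does not change $h^*$.

**Theorem 4.1.** *Let $\theta$ be a finitely supported law on narrow matrices that generate a Zariski dense subgroup of $\mathrm{PGL}_n$. Then, for $1\le j\le r$,*

$$I(\omega_1;y^j\mid W_0)\ge\min\{h^*(\theta),\ \chi_1(\theta)+\dots+\chi_j(\theta)\}.$$

*For $j=1$ the left side is also at most $h^*(\theta)$.*

The proof is in Appendix A.

### 4.2 Turning words into narrow blocks

Assume (H1). A Zariski dense semigroup contains a matrix whose eigenvalues have distinct absolute values [5, Chapter 6]. Fix a word $u_0$ with such a matrix, and use its eigenbasis in decreasing order. Write $x_u$ for the posterior of the past $uu_0u_0\cdots$. The following construction is in the manner of [1, 23].

**Lemma 4.2.** *Under (H1), there are finitely many pairs of words $(f,f')$ and a set $\mathcal E$ of words of one length with the following property. For every word $w$, one of the pairs makes all the matrices $g_{fwf'v}$, $v\in\mathcal E$, narrow. These matrices generate a Zariski dense subgroup.*

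*Proof.* Take finitely many nonzero matrices $X$, each acting on some $\wedge^i\mathbb R^n$. By density, some pair $(f,f')$ makes the top left entry of every $(\wedge^ig_f)X(\wedge^ig_{f'})$ nonzero. Compactness gives finitely many pairs such that, for every $w$, one of them makes the leading minors of $g=g_{fwf'}$ comparable to the norms $\|\wedge^ig\|$. The factors $g^\pm$ and the ratios $g^0_l/g^0_{l-1}$ are then bounded. Adding a fixed large power of $u_0$ on both sides makes $g$ narrow with $\eta/4$ in place of $\eta$. A product of two such matrices is narrow.

Let $H_\ell$ be the Zariski closure of the group generated by $g_u^{-1}g_{u'}$ with $|u|=|u'|=\ell$. Both $H_\ell$ and $g_a^{-1}H_\ell g_a$ lie in $H_{\ell+1}$. The identity components therefore stabilize at a normal subgroup of the simple group $\mathrm{PGL}_n$. If that subgroup were trivial, the union of the finite groups $H_\ell$ would be virtually abelian by the Jordan–Schur theorem. Its closure is normal, so it would be trivial. All $g_a$ would then be proportional, contrary to (H1).

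Thus $H_\ell=\mathrm{PGL}_n$ for some $\ell$. Obtain $\mathcal E$ by surrounding all words of length $\ell$ with one common pair, chosen as in the first paragraph. □

A *block law* is a law $\theta$ on words of one length whose matrices are narrow and generate a Zariski dense subgroup. Consider a triple $z=(h,\kappa,\chi)$ with $h,\kappa\ge0$ and $0<\chi_1\le\dots\le\chi_r$. Call it *realizable* if for every $\epsilon>0$ there are a number $m>1/\epsilon$ and a block law such that, throughout its support,

$$h^*(\theta)\ge m(h-\epsilon),\qquad\theta(w)\le e^{m(\kappa+\epsilon)}p_w,\qquad|\log\alpha_l(w)+m\chi_l|\le\epsilon m.$$

Here $h$ counts distinguishable blocks, and $\kappa$ measures how unlikely the source is to produce them.

### 4.3 Pasts with several phases

Given triples $z_j=(h_j,\kappa_j,(\chi_{jl})_l)$ for $1\le j\le r$, define durations $s_j$ by

$$\sum_{j\ge l}s_j\chi_{jl}=1\qquad(1\le l\le r).\tag{6}$$

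They are nonnegative because $\chi_{jl}$ is nondecreasing in $l$. Put

$$A=\sum_js_j\min(h_j,\chi_{j1}+\dots+\chi_{jj}),\qquad B=\sum_js_j\kappa_j.$$

**Proposition 4.3.** *Let a positive source satisfy (H1). If all $z_j$ are realizable and $A>0$, then $D_L\ge L^{-(2+B)/A-o(1)}$.*

*Proof.* Fix $\epsilon$ and corresponding laws $\theta_j$ and numbers $m_j$. For large $\ell$, phase $j$ consists of $\lfloor s_j\ell/m_j\rfloor$ independent blocks with law $\theta_j$. Concatenate the phases in the order $r,\dots,1$ to form a word $u$ with law $\nu$. There are $O(\epsilon\ell)$ blocks, so the constants at their junctions cost $e^{O(\epsilon\ell)}$. Hence

$$\nu(u)\le e^{(B+O(\epsilon))\ell}p_u.\tag{7}$$

By (6), $\alpha_j=e^{-(1+O(\epsilon))\ell}$ at the end of phase $j$. Take $\delta=e^{-(1-C\epsilon)\ell}$, with $C$ large enough that always $\alpha_1(u)\le\delta$. The entries $y$ below the diagonal in the first column of $N(g_u)$ are bi-Lipschitz coordinates for $x_u$. Let $Z$ be standard Gaussian noise, and expand $I(u;y+\delta Z)$ over the blocks by the chain rule.

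Omit $C'\epsilon\ell/m_j$ blocks at each end of phase $j$, with $C'$ large. Before any remaining block, $\alpha_j/\delta$ tends to infinity with $\ell$. Apply (5) with $W=I$ to the preceding blocks. The observation reveals the vector $y^j$ formed from $W'$ and the remaining blocks, with noise tending to zero.

Increase this noise to a fixed small level. By lower semicontinuity of mutual information, this costs at most $\epsilon$ in Theorem 4.1. It also makes the information continuous in $W'$ and in the contribution of distant blocks. By contraction, both can be replaced by their stationary versions for $\theta_j$. The block therefore contributes at least $m_j(\min(h_j,\chi_{j1}+\dots+\chi_{jj})-O(\epsilon))$. Summing,

$$I(u;y+\delta Z)\ge(A-O(\epsilon))\ell.\tag{8}$$

Given $L$ centres, call $u$ far if $x_u$ is more than $C_1\delta$ from each. Conditioning on whether $u$ is far, and on a nearby centre if it is not, gives

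$$I(u;y+\delta Z)\le\log(L+1)+O(1)+r\ell\,\nu(\text{far}).$$

With $\ell=(\log L)/(A-C_2\epsilon)$ and $C_2$ large, we obtain $\nu(\text{far})\ge\epsilon$. If $C_1$ is large, every past beginning with a far word has error at least $\delta$. By (7), $D_L\ge\epsilon e^{-(2+B+O(\epsilon))\ell}$. Let $L\to\infty$ and then $\epsilon\to0$. □

### 4.4 Choosing the phases

*Proof of the lower bound in Theorem 1.2.* Call $z=(h,\kappa,\chi)$ a *type* if, for every $\epsilon>0$ and arbitrarily large $m$, at least $e^{m(h-\epsilon)}$ words of length $m$ satisfy

$$|\log p_w+m(h+\kappa)|\le\epsilon m,\qquad|\log\alpha_l(w)+m\chi_l|\le\epsilon m.$$

By invertibility and (3), the types form a compact set $\mathcal C$. Since $\sum_{|w|=m}p_w=1$, some type $z_0$ has $\kappa=0$.

A fixed fraction of any such family of words share a pair in Lemma 4.2. The uniform law on the resulting blocks is a block law. By (H2), its $h^*$ is the logarithm of the number of blocks. Thus every type is realizable. Concatenating blocks of two types in any proportion shows that $\mathcal C$ is convex.

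Fix $q$. For $z\in\mathcal C$ and $0\le b\le1-q$, put

$$G_j(z,b)=(1-q-b)h-q\kappa+\sum_{l\le j}(b-t_l)\chi_l.$$

Sorting words by type shows that the left side of (1) is $\max_zG_j(z,b_j)/(1-b_j)$. Choose $t_1,\dots,t_r$ successively so that $\max_z\min_bG_j=0$. The minimax theorem gives $z_j$ and $b_j$ with

$$G_j(z,b_j)\le0\le G_j(z_j,b)\qquad\text{for all }z,b.\tag{9}$$

This also holds for $j=0$, with $b_0=1-q$ and the type $z_0$ above. Since $G_j=G_{j-1}+(b-t_j)\chi_j$, evaluation at $(z_j,b_{j-1})$ gives $t_j\le b_{j-1}$. Evaluation at $(z_{j-1},b_j)$ gives $b_j\le t_j$. The sequence is therefore admissible.

Minimizing the right side of (9) over $b$ gives

$$(1-q)\min(h_j,\chi_{j1}+\dots+\chi_{jj})-q\kappa_j\ge\sum_{l\le j}t_l\chi_{jl}.$$

Multiply by $s_j$ and add. By (6),

$$(1-q)A-qB\ge\sum_lt_l\ge\tau(q).\tag{10}$$

If $q<q_*$, then $\tau(q)\ge2q$. Hence $A>0$ and $(2+B)/A\le1/q-1$. Apply Proposition 4.3 and let $q\uparrow q_*$.

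Finally, $p_w$ and $\alpha_1(w)$ are at least $e^{-C|w|}$, and there are at least two symbols. Condition (1) with $j=1$ therefore keeps $q+t_1$ away from zero. Thus $q_*>0$. □

The proof also gives

$$\beta=\min_{z_1,\dots,z_r\in\mathcal C}\frac{2+B}{A}.\tag{11}$$

It identifies the spectrum as well. By (8), the $\delta$-cube containing $x_u$ has entropy at least $(A-O(\epsilon))\ell$. Jensen's inequality, (7), (10) and Proposition 3.1 then give $M_q(\delta)=\delta^{-\tau(q)+o(1)}$.

## 5 Typical sources and small sources

### 5.1 Almost every source

*Proof of Theorem 1.1.* For positive invertible matrices, (H1) is equivalent to irreducibility of conjugation on complex traceless matrices. Indeed, the Lie algebra of the Zariski closure is a nonzero invariant subspace. By Burnside's theorem, failure is an algebraic condition.

It is a proper condition in both families. Take $T^a=PE_a$, where $P$ is the transition matrix and $E_a$ is the diagonal emission matrix. Choose the diagonal entries of $E_1^{-1}E_2$ multiplicatively independent, and choose $P$ so that $P$ and $P^{-1}$ have no zero entry. The closure contains the diagonal torus and $P$. Its Lie algebra contains $P\operatorname{diag}(1,0,\dots,0)P^{-1}$ modulo scalars, and this matrix has no zero entry. Invariance under the torus then gives every off-diagonal matrix unit.

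For (H2) we use Solomyak and Takahashi [25, Theorem 2.10]. Their theorem concerns maps from the closure of a bounded open set into that set, real analytic in the point and in one parameter, whose compositions contract at a uniform exponential rate. Suppose one fixed coordinate distinguishes, as functions of the parameter, the limits of any two infinite words with different first letters. Then, outside a parameter set of Hausdorff dimension zero, compositions of large length $m$ with different first letters send a base point to points at least $c^m$ apart.

Each of our parameter sets is convex. Each contains a positive source whose updates are constant maps with distinct first coordinates: take $P$ uniform above. Apply the theorem along segments from this source and integrate in polar coordinates. Its conclusion holds almost everywhere. For invertible matrices, cancelling a common initial word and appending a common final word distort projective distances by at most $e^{O(m)}$. This gives (H2), and Theorem 1.2 applies. □

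The last argument also shows that separation implies (H2) for positive invertible matrices. Take the base point in the support of $\mu$.

### 5.2 Two and three hidden states

*Proof of Theorem 1.3.* We first reduce to the case in which the posteriors move along a projective line or a conic.

Let $V$ be the span of the vectors $g_w\pi$, and let $V_0\subset V$ be the subspace annihilated by all $\mathbf 1^{\mathsf T}g_w$. If $V/V_0$ has dimension one, the source is i.i.d. If it has dimension two, the image of $V\cap\mathbb R^n_+$ is a pointed plane cone, and each $g_a$ sends its nonzero points into its interior. Normalize the extreme rays by $\mathbf 1^{\mathsf T}$ and use them as a basis. This gives a positive invertible two-state presentation of the same law.

We may therefore assume $\dim V/V_0=n$. The powers of $\sum_ag_a$ converge to $\pi\mathbf 1^{\mathsf T}$. The algebra generated by the $g_a$ thus contains all $g_u\pi\mathbf 1^{\mathsf T}g_v$, so it is the full matrix algebra. In particular, $d_L\asymp D_L$ in both directions.

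The Zariski closure in $\mathrm{PGL}_n$ is infinite and irreducible. Since $n$ is prime, Clifford's theorem shows that either its identity component is irreducible or it permutes $n$ independent lines. In the second case every Perron vector lies on one of those lines, so the support of $\mu$ is finite. An injective update whose powers contract cannot preserve a finite set with more than one point. This contradicts $\dim V=n$.

A connected irreducible subgroup of $\mathrm{PGL}_2$ is the whole group. One of $\mathrm{PGL}_3$ is the whole group or the stabilizer of a smooth conic. If $n=3$ and the group is dense, Theorem 1.2 applies. In the conic case the Perron vectors lie on the conic, so it has real points. Up to scalars and a common conjugation, $g_a$ is then the symmetric square of a real $2\times2$ matrix $\gamma_a$. If $n=2$, put $\gamma_a=g_a$.

In both remaining cases the $\gamma_a$ are Zariski dense in $\mathrm{PGL}_2$, and $\sigma_2(\gamma_w)/\sigma_1(\gamma_w)\asymp\alpha_1(w)$. The posteriors lie on a bi-Lipschitz copy of the projective line, where the updates act by $\gamma_a$. The reversed source has the same description with $\gamma_a^{\mathsf T}$. The proofs of Lemma 4.2 and Proposition 4.3 apply to these matrices, with $r=1$.

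Let $\beta_0$ be the smaller of the two lower limits of $(-\log d_L)/\log L$. We may assume it is finite and belongs to the forward direction. Fix $q$ with $1/q-1>\beta_0$. By Lemma 2.1, $M_q(\delta)\ge\delta^{-2q+o(1)}$ along a sequence $\delta=e^{-m}\to0$.

Stop each past at the first word $w$ with $\alpha_1(w)\le\delta$. Then $\alpha_1(w)\asymp\delta$. Moving the mass $p_w$ to $x_w$ changes $M_q(\delta)$ by a bounded factor. Sort these words by length and by their pair in Lemma 4.2. Within each class, sort the cubes by mass, to within a factor two. There are $O(m^2)$ resulting classes. One of them has $e^{m(h+o(1))}$ cubes of comparable mass and total mass $e^{-m(\kappa+o(1))}$, where, along a subsequence,

$$(1-q)h-q\kappa\ge2q,\qquad h\le1.$$

Draw $w$ from this class in proportion to $p_w$, draw $v$ uniformly from $\mathcal E$, and let $\theta$ be the law of $fwf'v$. The pair $(W_0,y^1)$ determines the limiting posterior. After the update by $f$ is undone, it determines the cube of $x_w$ up to boundedly many choices. The last assertion of Theorem 4.1 gives

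$$h^*(\theta)\ge I(\omega_1;y^1\mid W_0)\ge m(h-o(1)).$$

Thus $(h,\kappa,1)$ is realizable. Reversing the blocks transposes their matrices and preserves $h^*$, so the same triple is realizable for the reversed source. Proposition 4.3 bounds both upper limits by $(2+\kappa)/h\le1/q-1$. Let $1/q-1$ decrease to $\beta_0$. □

Gao also asked when the two-state word sum of [9] gives the true exponent in the presence of overlaps. For a positive invertible non-i.i.d. two-state source satisfying (H2), formula (11) reads

$$\beta=\min_{\mathcal C}\frac{2\chi_1+\kappa}{\min(h,\chi_1)}.$$

The word sum gives $\min_{\mathcal C}(2\chi_1+\kappa)/h$. For these sources it is correct exactly when one of its minimizing types has $h\le\chi_1$.

## Conclusion

For almost every hidden Markov source, word probabilities and singular values determine the memory exponent. Both are insensitive to the direction of time. A positive source with different exponents must have singular symbol matrices, a smaller Zariski closure, or distinct words with unusually close matrices.

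Two cases remain open for positive invertible matrices. Can (H2) be removed from the equality of exponents when $n\ge3$? Can (H1) be removed when $n\ge4$? Symplectic groups and tensor products are the first tests of the second question.

## A Proof of the information inequality

We prove Theorem 4.1 by contradiction. If the observed coordinates fail to fill their space, we first show that they determine the contraction directions. After those directions are removed, many distinct products remain close together. We then show that the observation distinguishes these products, which supplies more information than it contains.

Lemma A.1 is a form of the Ledrappier–Young formula; compare [19]. Gaussian smoothing has been used for related entropy estimates in [17]. Constants below may depend on $\theta$. Every entropy and mutual information is conditional on $W_0$.

### A.1 Coordinates and noisy observations

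Write $\omega=(\omega_1,\omega_2,\dots)$ and $\omega_{\le s}=(\omega_1,\dots,\omega_s)$. Let $\mathcal F_s$ be generated by $W_0$ and $\omega_{\le s}$. Factor $W_0\omega_1\cdots\omega_s=U_s\Lambda_sW_s$. Let $\xi_s$ be the limit formed from the matrices after time $s$, and put $N_s=N(W_s\xi_s)$. By (5) and contraction,

$$N_0=U_s\Lambda_sN_s\Lambda_s^{-1},\qquad\|N_0-U_s\|\le C2^{-s}.\tag{12}$$

For a position $e=(l,a)$ with $l>a$, put $\rho_e(s)=|\Lambda_{s,l}/\Lambda_{s,a}|$. The increments of $-\log\rho_e(s)$ are stationary, ergodic, and bounded above and away from zero. Their mean is $\chi_e=\chi_l-\chi_a$, where $\chi_l=\chi_l(\theta)$ and $\chi_0=0$.

A *pattern* $J$ consists of a column $\{(1,0),\dots,(k,0)\}$, with $0\le k\le r$, and at most one extra position $(j+1,j)$, with $j\ge1$. Its *parts* are the column and the extra position, when present. Their *ends* are $(k,0)$ and the extra position. A tilde denotes the submatrix on indices $1,\dots,k$. Let $y_s$ be the entries of $N_s$ on $J$. Then (12) gives

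$$y_0=(\text{an }\mathcal F_s\text{-measurable vector})+\widetilde U_s\operatorname{diag}(\pm\rho_e(s))\,y_s,\tag{13}$$

where $\widetilde U_s$ acts as the identity on the extra position.

Put $I_J=I(\omega_1;y_0)$ and $\chi(J)=\sum_{e\in J}\chi_e$. The chain rule and (13) give $I(\omega_{\le m};y_0)=mI_J$. We will prove, for every pattern,

$$I_J\ge\min(h^*,\chi(J)).\tag{14}$$

For a vector $v$ of precisions, let $Y_v=(\exp(v_e)y_{0,e}+Z_e)_{e\in J}$, with independent standard Gaussian noise. Set $F(v)=I(\omega;Y_v)$ and $S=\mathbb E[Z\mid Y_v,W_0]$. The identity of Guo, Shamai and Verdú [11], applied to one coordinate conditionally on the others, states that

$$\partial F/\partial v_e=1-\mathbb ES_e^2.\tag{15}$$

It also holds after further conditioning on $(W_0,\omega)$-measurable variables. In particular, information is $1$-Lipschitz in each precision.

Let $\phi_s(v)$ be the information between $\omega_{s+1}$ and $Y_v$ given the realized value of $(W_0,\omega_{\le s})$. It is nondecreasing in $v$, and $F(v)=\sum_s\mathbb E\phi_s(v)$. For $J'\subset J$, let $f_{J'}(W)$ be the information between $\omega_1$ and $y_0|_{J'}$ given $W_0=W$. Its mean is $I_{J'}$.

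**Lemma A.1.** *Let $v\ge0$ be nonincreasing down the column. There are uniformly bounded functions $\epsilon_K$, tending pointwise to zero as $K\to\infty$, with the following property. If $v_e+\log\rho_e(s)$ is at least $K$ on $J'$ and at most $-K$ on $J\setminus J'$, then*

$$|\phi_s(v)-f_{J'}(W_s)|\le\epsilon_K(W_s).$$

*Consequently, with $J(x)=\{e:v_e>x\chi_e\}$,*

$$\frac{F(mv)}m\to\int_0^\infty I_{J(x)}\,dx,\qquad\frac{I(\omega_{\le m};Y_{mv})}m\to\int_0^1I_{J(x)}\,dx.\tag{16}$$

*Proof.* Conjugating $\widetilde U_s^{\pm1}$ by $\operatorname{diag}(\exp v_e)$ gives bounded matrices, because $v$ is nonincreasing. By (13), given $\mathcal F_s$, the observation is equivalent to $y_s$ plus Gaussian noise with covariance comparable to $\operatorname{diag}(\exp(-2v_e)\rho_e(s)^{-2})$.

The coordinates outside $J'$ add $O(\exp(-2K))$ information. As $K\to\infty$, the information in the others tends to $f_{J'}(W_s)$, by data processing and lower semicontinuity. For (16), sum over $s$ and use the ergodic theorem. The terms with $s>Cm$ decay exponentially. □

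Start with zero precision at an end $e$ and positive precisions elsewhere, and increase $v_e$ slightly. Comparing (15) with (16) gives $I_J-I_{J\setminus e}\le\chi_e$. Hence always $I_J\le\chi(J)$.

For $J=\{(1,0)\}$ we have $F(m\chi_1)=mI_J+o(m)$. The cube of side $\exp(-m\chi_1)$ containing the normalized product locates $y_0$ to within $O(\rho_{(1,0)}(m)+\exp(-m\chi_1))$. Given that cube, the observation carries only $o(m)$ information. This proves the last assertion of Theorem 4.1.

### A.2 Small values of polynomials

The next estimate is a standard regularity property of stationary measures [5, Chapter 14]. Contraction allows a short proof.

**Lemma A.2.** *For each degree bound there are $C,c>0$ such that every nonzero polynomial $P$ on $\mathcal X$ within that bound satisfies $\Pr(|P(\xi_0)|\le\epsilon\|P\|)\le C\epsilon^c$. The same holds for $W_0$.*

*Proof.* Consider the span of products containing, for each $1\le i\le r$, exactly $K$ minors from the first $i$ columns of a matrix. This space is invariant under left multiplication. Restriction to $\mathcal X$ is injective, and its image contains every polynomial of degree at most $K$. The subspace vanishing on the support of $\xi_0$ is invariant under the support of $\theta$. By density it is zero.

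Compactness and contraction now give an $\ell$ such that, for every $P$, some product $g$ of length $\ell$ has $|P(g\cdot\xi)|\ge c\|P\|$ throughout $\mathcal X$. If the first $\ell$ matrices have another product $g'$, repeat the argument with $\xi\mapsto P(g'\xi)$. Each repetition changes values and norms by bounded factors and succeeds with probability bounded below. Thus $\Pr(|P(\xi_0)|\le C^{-i}\|P\|)$ decays exponentially in $i$. Transpose to treat $W_0$. □

### A.3 The direction of the missing information

Order patterns first by $k$, then by the presence of an extra position. Suppose $J$ is a minimal pattern for which (14) fails. Then $I_J<h^*$ and $\Delta=\chi(J)-I_J>0$. By minimality,

$$I_{J'}=\chi(J')\quad\text{for every earlier pattern }J'\text{ with }I_{J'}\le I_J.\tag{17}$$

This includes all proper subpatterns.

Let $v^*$ equal $\chi_e$ throughout the part with end $e$. Write $Y_t$, $S_t$ and $\phi_s(t)$ for the quantities at precision $tv^*$, and put $|S|_*^2=\sum_ev^*_eS_e^2$. Equations (15)–(17) give

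$$F(mv^*)=m\Big(\sum_ev^*_e-\Delta\Big)+o(m),\qquad\frac1m\int_0^m\mathbb E|S_t|_*^2\,dt\to\Delta,\tag{18}$$

$$I(\omega_{\le m};y_0\mid Y_m)=o(m).\tag{19}$$

Attach a unit vector $n_e\in\mathbb R^J$ to each end. For the extra position, it is the coordinate vector. For $(k,0)$, it is proportional to the last row of $\widetilde N_0^{-1}$.

Let $s_e(t)$ be the first $s$ with $\rho_e(s)\le\exp(-tv^*_e)$. Let $e_t$ be the end with the smallest $s_e(t)$, with a fixed rule for ties.

We use the central limit theorem for finitely supported Zariski dense walks [10], [5, Chapter 13]. It says that the centred log singular values of a product of length $t$, taken modulo scalars and divided by $\sqrt t$, converge to a nondegenerate Gaussian law. The ergodic theorem gives, for an end $e$,

$$s_e(t)-t=\big(t\chi_e+\log\rho_e(t)\big)/\chi_e+o(\sqrt t)$$

in probability. If there are two ends, their linear forms in the log singular values differ, since only one involves the largest singular value. The difference of their stopping times, divided by $\sqrt t$, therefore tends to a nondegenerate centred Gaussian. Changing $W_0$ or finitely many matrices changes these times by $O(1)$. Hence, for each end $e$ and fixed $\ell$,

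$$\Pr(e_t=e\mid\mathcal F_\ell)\longrightarrow1/(\text{number of ends}).\tag{20}$$

**Lemma A.3.** *Let $t$ be uniform on $\{1,\dots,m\}$, and let $\operatorname{avg}$ denote the average over $t'\in[t,t+M]$. Fix $\ell\ge0$, and let $\mathcal G$ be generated by $t$, $\mathcal F_\ell$ and $e_t$. As $m\to\infty$ and then $M\to\infty$:*

1. *$\mathbb E\operatorname{avg}\operatorname{dist}(S_{t'},\mathbb Rn_{e_t})^2\to0$;*
2. *$\operatorname{avg}\mathbb E[|S_{t'}|_*^2\mid\mathcal G]\to\Delta$ in $L^1$.*

*Proof.* For positions that are not ends, $s_e(t)/t$ has distinct limits greater than one. Together with the central limit theorem, this shows that the gaps between the intervals $[s_e(t),s_e(t+M))$ tend to infinity in probability.

Sum $\phi_s(t+M)-\phi_s(t)$ over the interval for $e$, and call the result $X_e$. Let $J'$ consist of the positions with later intervals. By Lemma A.1, all but $O(K)$ terms equal $f_{J'\cup e}(W_s)-f_{J'}(W_s)$ up to $2\epsilon_K(W_s)$. By (17), this function has mean $\chi_e-\Delta\mathbf 1_{e=e_t}$. The interval has length $Mv^*_e/\chi_e+o(M)$. Letting $K\to\infty$ last gives

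$$X_e=M(v^*_e-\Delta\mathbf 1_{e=e_t})+o(M)\quad\text{in }L^1.\tag{21}$$

The ergodic theorem applies at these random starting times because $s_e(t)\le Cm$, and each value of $s_e(t)$ comes from boundedly many integers $t$.

Put $S^{\mathcal G}_{t'}=\mathbb E[Z\mid Y_{t'},\mathcal G]$. By (15) and orthogonality, $\mathbb E\int_t^{t+M}|S^{\mathcal G}_{t'}-S_{t'}|_*^2\,dt'$ is the increase across the window of the information about $(\omega_{\le\ell},e_t)$. Therefore

$$\mathbb E\operatorname{avg}|S^{\mathcal G}_{t'}-S_{t'}|_*^2=O((\ell+1)/M).\tag{22}$$

For part 1, condition at the stopping time $s^+=s_{e_t}(t+M)$, and let $S^+$ be the resulting conditional mean of $Z$. The intervals for all $e\ne e_t$ lie after $s^+$ with probability tending to one. The chain rule, monotonicity of $\phi_s$, (15) and (21) give

$$\mathbb E\operatorname{avg}|S^+|_*^2\le\mathbb E\chi_{e_t}+o(1).$$

Define $n^+$ like $n_{e_t}$, with $U_{s^+}$ in place of $N_0$. By (13), the unknown signal in $\langle n^+,Y_{t'}\rangle$ has size $O(\exp(-c(t+M-t')))$. So $\mathbb E\operatorname{avg}\langle n^+,S^+-Z\rangle^2\to0$. The component along $n^+$ thus accounts for the whole upper bound, and the orthogonal component of $S^+$ tends to zero.

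Both $n^+$ and $n_{e_t}$ are within $O(2^{-\ell})$ of the $\mathcal G$-measurable vector formed from $U_\ell$. Also $S^{\mathcal G}=\mathbb E[S^+\mid Y_{t'},\mathcal G]$ for large $t$. Jensen's inequality and (22) bound the limit in part 1 by $O(4^{-\ell})$. That limit does not depend on $\ell$, so it is zero.

For part 2, condition instead at $s_{e_t}(t)$. All the intervals now lie ahead. The same argument and Jensen's inequality give

$$\operatorname{avg}\mathbb E[|S^{\mathcal G}_{t'}|_*^2\mid\mathcal G]\le\Delta+o(1),$$

with an error that tends to zero in $L^1$. By (18) and (22), the mean of the left side tends to $\Delta$. It therefore converges to $\Delta$ in $L^1$. Apply (22) once more. □

### A.4 Recovering the contraction directions

**Lemma A.4.** *The matrix $\widetilde N_0$ is almost surely a function of $(W_0,y_0)$.*

*Proof.* Assume $k\ge2$. Let $E_j\subset\mathbb R^k$ be the span of the first $j$ columns of $\widetilde N_0$. The space $E_j$ determines column $j$, by unitriangularity. Take a copy $\omega'$ that is conditionally independent of $\omega$ given $(W_0,y_0)$, and use the same noise $Z$. Primes refer to this copy. We show $E_j=E_j'$ by descending induction.

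*The hyperplane.* Let $e=(k,0)$, and let $\Omega$ be the event that the lines of $n_e$ and $n'_e$ make an angle at least $\gamma>0$. Both copies have the same $S_{t'}$. On $\Omega\cap\{e_t=e\}$, the lines of $n_{e_t}$ and $n'_{e'_t}$ also make an angle at least $\gamma$. Part 1 of Lemma A.3, applied to both copies, gives

$$\mathbb E\operatorname{avg}|S_{t'}|_*^2\mathbf 1_\Omega\mathbf 1_{e_t=e}\to0.$$

Replace $\mathbf 1_\Omega$ by its conditional mean given $(W_0,\omega)$, and approximate that mean in $L^2$ by an $\mathcal F_\ell$-measurable variable. The fourth moments of $S_{t'}$ are bounded. Part 2 and (20) show that the same limit is at least $\Delta\Pr(\Omega)/2$. Thus $E_{k-1}=E'_{k-1}$.

*An entropy bound.* Suppose $E_j=E'_j$ almost surely, where $2\le j<k$. Put $\bar e=(j+1,j)$. Then $(W_0,y_0)$ determines $N_{0,\bar e}$. The pattern $J'=\{(1,0),\dots,(k-1,0),\bar e\}$ is earlier than $J$ and has $I_{J'}\le I_J$. So (17) holds for $J'$ and all its subpatterns.

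Fix $0<\gamma<\chi_j-\chi_{j-1}$. Put $u=\omega_{\le m}$ and $u'=\omega'_{\le m}$. Let $X$ be $N_{m,\bar e}$ rounded to a multiple of $\exp(-\gamma m)$. Given $u$, the variable $Y_m$ observes $y_m$ with precisions $m(v^*_e-\chi_e)+o(m)$, the errors being small in $L^1$. Writing $R=\sum_{l=1}^{k-1}(\chi_k-\chi_l)$, we obtain

$$I(\omega;Y_m\mid u)\le mR+o(m),\qquad I(\omega;Y_m,X\mid u)\ge m(R+\gamma)-o(m).$$

The second inequality is (16) for $J'$. Here a Gaussian observation of $N_{m,\bar e}$ with precision $\gamma m$ adds only $O(1)$ information once $X$ is known. Hence $H(X\mid u,Y_m)\ge\gamma m-o(m)$. Conditional independence and (19) give $I(\omega;u'\mid Y_m)=I(y_0;u'\mid Y_m)=o(m)$. It follows that

$$H(X\mid u,u')\ge\gamma m-o(m).\tag{23}$$

*A second copy would reveal too much.* Suppose that, with positive probability, column $a<j$ of $\widetilde N'_0$ lies outside $E_{j-1}$. It lies in $E_j$. Let $\zeta$ be column $a$ of $\widetilde U_m^{-1}\widetilde U'_m$. This is a bounded function of $(W_0,u,u')$, and $\zeta_j$ has a nonzero limit on this event.

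By (12) for the second copy, column $a$ of $\widetilde U'_m$ is within $O(\rho'_{(j+1,j-1)}(m))$ of $E_j$. Row $j+1$ of $\widetilde N_0^{-1}$ annihilates $E_j$. Apply that row to this column, and expand it using (12) for the first copy. The result is

$$\zeta_{j+1}-\frac{\Lambda_{m,j+1}}{\Lambda_{m,j}}N_{m,\bar e}\,\zeta_j=O\big(\rho_{(j+1,j-1)}(m)+\rho'_{(j+1,j-1)}(m)\big).$$

On our event, $(W_0,u,u')$ therefore locates $N_{m,\bar e}$ to within $\exp(-m(\chi_j-\chi_{j-1})+o(m))$. With probability at least some $p>0$, it leaves only three choices for $X$. Then $H(X\mid u,u')\le(1-p)\gamma m+O(1)$, contrary to (23). □

### A.5 The remaining products have positive entropy

Keep $u=\omega_{\le m}$. Each part of $J$ is the first column, below the diagonal, of a diagonal block. Its indices are $0,\dots,k$ or $j,j+1$. By Lemma A.4, $(W_0,y_0)$ determines these blocks of $N_0$.

Round the entries of $\Lambda_m$ to signed integer powers of two, obtaining $\bar\Lambda$. On each block, write $\bar\Lambda^{-1}U_m\bar\Lambda=\Gamma\Gamma'$, with $\Gamma$ integer unitriangular and $\Gamma'$ bounded unitriangular. Let $Q$ record $\bar\Lambda$ and the matrices $\Gamma$. There are $m^{O(1)}$ choices of $\bar\Lambda$. By (12), $\Gamma^{-1}\bar\Lambda^{-1}N_0\bar\Lambda$ is bounded on each block. So $(W_0,y_0,\bar\Lambda)$ leaves boundedly many choices of $\Gamma$. Consequently

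$$H(Q)\le mI_J+O(\log m).\tag{24}$$

The matrices $\bar\Lambda\Gamma$ act projectively on the parts and define an affine map $a_Q$ of $\mathbb R^J$. On each block, $(\bar\Lambda\Gamma)^{-1}U_m\Lambda_m$ and its inverse are bounded. Hence

$$N(W_0\omega_1\cdots\omega_m\xi)|_J=a_Q(\Phi_u(\xi)),\qquad\Phi_u(\xi)=a_u\big(N(W_m\xi)|_J\big).\tag{25}$$

Here $a_u$ lies in a fixed compact set of invertible affine maps acting separately on the parts.

Given $Q$, the vector $y_0$ lies in a parallelepiped with sides $O(\rho_e(m))$. Thus $I(\omega;Y_m\mid Q)\le m\sum_e(v^*_e-\chi_e)+o(m)$. By (18), $I(Q;Y_m)\ge mI_J-o(m)$. Therefore

$$I(u;\Phi_u(\xi_m)\mid Q)=I(u;y_0\mid Q)=o(m).\tag{26}$$

Let $\mathcal M$ be the family of maps $\xi\mapsto a(N(W\xi)|_J)$, with $W\in\mathcal W$ and $a$ in that compact set. Each coordinate of a difference $V$ of two such maps is a ratio of polynomials of bounded degree. The denominator has bounded coefficients and stays away from zero on $\mathcal X$. Its supremum therefore controls its Lipschitz constant and is comparable to its maximum on a fixed finite subset of $\mathcal X$.

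Put $V^t=(\exp(tv^*_e)V_e)_e$ and $\|V\|_t=\sup_{\mathcal X}|V^t|$. Let $[\Phi]_t$ record the values of $\Phi$ on that finite subset, in dyadic grids of mesh comparable to $\exp(-tv^*_e)$. These partitions are nested.

**Lemma A.5.** *There are an integer $C_0$ and a constant $c>0$ such that $H([\Phi_u]_{C_0m}\mid Q)\ge cm$ for large $m$.*

*Proof.* Choose $C_1$ with $\liminf H_{m,C_1}/m>I_J$. The pattern contains a position $(j+1,j)$, possibly with $j=0$. That entry of $N(M)$ is a ratio of two minors from the first $j+1$ columns. Let $P(W,\xi;g,g')$ be the numerator of its difference at $M=Wg\xi$ and $M=Wg'\xi$.

Suppose $g,g'$ are invertible and $P$ vanishes on $\mathcal W\times\mathcal X$. Multiplying $W$ on the left by a lower triangular matrix only rescales $P$. So $P$ vanishes for every invertible $W$. The entry in question is computed by intersecting the span of the first $j+1$ columns with the kernel of the first $j$ rows of $W$, then taking the ratio of the next two rows on that line. Such ratios distinguish distinct $(j+1)$-dimensional subspaces. Hence $g^{-1}g'$ fixes an open set of these subspaces and is scalar.

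Normalize the top left entries to one. On a bounded set, the Łojasiewicz inequality [6, Section 2.6] now gives

$$\|P(\cdot,\cdot;g,g')\|\ge c\big(|\det g\det g'|\,\|g-g'\|\big)^K$$

for some $K$. Consider two normalized products of length $m$ at distance at least $\exp(-C_1m)$. Some $\xi\in\mathcal X$ makes the polynomial in $W$ have norm at least $\exp(-C_2m)$. Apply Lemma A.2 and a union bound over pairs. With probability tending to one over $W_0$, the left sides of (25) differ somewhere by at least $\exp(-C_3m)$ for every such pair.

The linear part of $a_Q$ is bounded. For these $W_0$ and large $C_0$, the pair $(Q,[\Phi_u]_{C_0m})$ thus determines the cube of the product up to boundedly many choices. Its entropy is at least $H_{m,C_1}-o(m)$. Subtract (24). □

### A.6 Nearby maps have distinguishable outputs

**Lemma A.6.** *There is an $\ell$ such that, for every $\epsilon>0$ and $K>1$, some $c>0$ has the following property for large $m$. Draw $t$ uniformly from $\{1,\dots,m\}$ and draw $W$ independently from the stationary law. Outside a set of pairs $(t,W)$ of probability at most $\epsilon$, the following holds.*

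*Let $\Phi\in\mathcal M$ be formed from $W$, and let $\Phi'\in\mathcal M$ satisfy $K^{-1}\le\|\Phi'-\Phi\|_t\le K$. Let $\Psi,\Psi'$ be random maps, independent of $\omega$, within $c$ of $\Phi,\Phi'$ respectively in $\|\cdot\|_t$. Then the laws of $(\omega_{\le\ell},\Psi(\xi_0))$ and $(\omega_{\le\ell},\Psi'(\xi_0))$ differ by at least $c$ in total variation.*

*Proof.* Condition on $W_0=W$. After a bounded affine change on each part, we may assume $\Phi(\xi_0)=y_0$. Put $V=\Phi'-\Phi$, and let $V_{(e)}$ be its component in the part with end $e$.

*The displacement is usually transverse.* For every $\epsilon_1>0$ there is a uniform $c_1>0$ with

$$\Pr\big(|\langle n_e,V(\xi_0)\rangle|<c_1\sup|V_{(e)}|\big)\le\epsilon_1.\tag{27}$$

For the extra position, this is Lemma A.2 applied to the numerator of $V$.

For the column, write $x_0,x_1,\dots$ for the columns of $\xi$. The two maps are the projective points of $Px_0$ and $P'x_0$, where $P$ consists of the first $k+1$ rows of $W$ and $P'$ is bounded. Then $|\langle n_e,V\rangle|$ is comparable to the absolute value of the polynomial

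$$\det(Px_0,\dots,Px_{k-1},P'x_0).$$

If this polynomial vanishes identically, then $Px\wedge P'x=0$ for all $x$. Since $P$ has rank at least two, $P'$ is a multiple of $P$. The polynomial is linear in $P'$, so compactness in $W$ bounds its norm below by $c\operatorname{dist}(P',\mathbb RP)\ge c'\sup|V_{(e)}|$. Lemma A.2 gives (27).

*A window of useful scales.* Consider the two consecutive windows of length $M$ that end at $t-R$. By Lemma A.3, (20) and the bounded fourth moments, there is a $c_2>0$ depending only on $\theta$ and $J$ with the following property. Given $\epsilon_2>0$, for large $M$ and then large $m$, both windows satisfy

$$\operatorname{avg}\mathbb E|S_{t'}|\mathbf 1_{\hat e=e}\ge c_2\ \text{ for each end }e,\qquad\operatorname{avg}\mathbb E\operatorname{dist}(S_{t'},\mathbb Rn_{\hat e})\le\epsilon_2,\tag{28}$$

outside a set of $(t,W)$ of probability $\epsilon$. Here $\hat e$ is the end $e_{t''}$ at the start $t''$ of the window.

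The ratio of the suprema of the two parts of $V^{t'}$ is monotone in $t'$. Hence the same part is the larger throughout at least one window. Use that window and the end $e$ of that part.

*A first-order comparison.* Put $\delta=\|V\|_{t'}$. By Taylor expansion of the Gaussian density, the $L^1$ distance between the laws of $(\omega_{\le\ell},Y_{t'})$ and $(\omega_{\le\ell},Y_{t'}+V^{t'}(\xi_0))$ is

$$\mathbb E\Big|\mathbb E\big[\langle Z,V^{t'}(\xi_0)\rangle\mid\omega_{\le\ell},Y_{t'}\big]\Big|+O(\delta^2).$$

The first $\ell$ matrices determine $V^{t'}(\xi_0)$ to within $O(2^{-\ell}\delta)$. As in (22), conditioning on them changes $S_{t'}$ by $O(\sqrt{\ell/M})$ on average, for every $W$. By (27) and (28), the window average of this distance divided by $\delta$ is at least

$$\tfrac12c_1\big(c_2-C\sqrt{\epsilon_1}\big)-O\big(\epsilon_2+2^{-\ell}+\sqrt{\ell/M}+K\exp(-c'R)\big).$$

Choose $\epsilon_1$ to make the first term positive. Then choose $\epsilon_2$ and $\ell$, then $R$, and finally $M$, so that the whole expression is positive. Throughout the window, $\delta$ is bounded below in terms of $K$, $R$ and $M$. At some $t'$ the distance is therefore at least a positive constant.

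Replacing $\Phi,\Phi'$ by $\Psi,\Psi'$ changes the noisy laws by $O(c)$. Removing the noise cannot decrease their distance. Take $c$ small. □

### A.7 The contradiction

Let $t$ be uniform on $\{1,\dots,C_0m\}$. By Lemma A.5, for every fixed integer $K_1$ and large $m$, the mean of

$$H([\Phi_u]_{t+K_1}\mid Q,[\Phi_u]_t)$$

is at least $cK_1$. A cell at level $t$ has at most $\exp(CK_1)$ subcells at level $t+K_1$, and each subcell has boundedly many neighbours. Draw $u''$ conditionally independently of $u$, with the same law given $(W_0,Q,[\Phi_u]_t)$. If $p$ is the probability that their subcells are neither equal nor adjacent, the entropy above is at most $O(1)+pCK_1$.

For large $K_1$, we thus have $p\ge p_0>0$. On this event, $K^{-1}\le\|\Phi_u-\Phi_{u''}\|_t\le K$ for a fixed $K$.

The matrix $W_m$ has the stationary law, and the matrices after time $m$ are independent of $(W_0,u)$. Apply Lemma A.6 with $C_0m$ in place of $m$ and $\epsilon=p_0/2$. Choose $K_2$ so that cells at level $t+K_2$ have $\|\cdot\|_t$-diameter below the constant of that lemma. Put

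$$O=(\omega_{m+1},\dots,\omega_{m+\ell},\Phi_u(\xi_m)).$$

With probability at least $p_0/2$, the conditional laws of $O$ on the two cells at level $t+K_2$ differ by a fixed amount in total variation. One of them then differs by at least half that amount from the law on their common cell at level $t$. Pinsker's inequality gives

$$\sum_{t=1}^{C_0m}I\big([\Phi_u]_{t+K_2};O\mid Q,[\Phi_u]_t\big)\ge c'm.$$

By the chain rule, this sum is at most $K_2I(u;O\mid Q)$. The $\ell$ extra matrices have bounded entropy, so (26) makes it $o(m)$. This contradiction proves (14) and Theorem 4.1. □
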